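# Online Video-Ad Allocation with Arbitrary Bids: Above 1/2 with Free Pricing, Below 1/2 with Envy-Free Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the video-ad allocation problem of Sumita, Kawase, Fujita, and Fukunaga, users arrive online, and each receives a set of ads whose total length fits the user's viewing capacity. When bids are small relative to budgets, the optimal competitive ratio is $1-1/e$, whether or not prices must be envy-free. We show that for arbitrary bids the two settings lie on opposite sides of $1/2$.

If an advertiser may be charged any price up to its bid, we give a polynomial-time randomized algorithm that is $0.50001$-competitive against an oblivious adversary. If prices must also be envy-free and no charge may exceed the remaining budget, no randomized algorithm has a ratio above $32/65<0.493$, even against the envy-free optimum. For the latter setting we give a deterministic $1/3$-competitive algorithm that runs in pseudo-polynomial time.

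## 1 Introduction

A video streaming service fills an ad break with several ads of different lengths. Sumita *et al.* [2017] modeled this by adding a knapsack constraint for each user to the ad-auction (AdWords) problem of Mehta *et al.* [2007]. They also studied *envy-free* pricing, in which an ad never costs more than an ad of equal or greater length shown to the same user. Monotone prices of this kind appear earlier in the knapsack auctions of Aggarwal and Hartline [2006].

Extending Buchbinder *et al.* [2007] and Goel *et al.* [2010], Sumita *et al.* obtained the competitive ratio
$$\left(1-(1+R_{\max})^{-1/R_{\max}}\right)(1-R_{\max}),$$
where $R_{\max}$ is the largest ratio of a bid to a budget. This bound holds with and without envy-freeness, and it tends to the optimal value $1-1/e$ as $R_{\max}\to0$. Thus, for small bids, neither the video lengths nor envy-freeness affects the competitive ratio. At $R_{\max}=1$, however, the bound is zero.

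This paper asks which of these two features makes online allocation harder when bids are arbitrary. The natural reference point is the ratio $1/2$ of the greedy algorithm without envy-freeness [Fisher *et al.*, 1978]. When each user receives one ad, randomization beats this ratio. Huang *et al.* [2020] obtained $0.5016$, Chen *et al.* [2024] obtained $0.504$, and Huang *et al.* [2026] obtained $0.530$, while Panigrahi and Zhang [2026] showed that $1-1/e$ is impossible. These results let an advertiser pay less than its bid when its budget runs out; Yang *et al.* [2024] also treat the model that forbids this.

To our knowledge, for arbitrary bids no ratio above $1/2$ was known under knapsack constraints, and the envy-free setting had not been studied beyond the bound above.

### 1.1 Our Contributions

We allow arbitrary bids and user-dependent lengths. Prices may be lower than bids, budgets may never be exceeded, and the adversary is oblivious. Each algorithm is compared with the offline optimum under the same pricing rule.

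- Without envy-freeness, we give a polynomial-time randomized $0.50001$-competitive algorithm (Theorem 1).
- With envy-freeness, no randomized algorithm has a ratio above $32/65$, regardless of running time (Theorem 2). This holds even if all lengths are equal and capacities never bind.
- With envy-freeness, we give a deterministic pseudo-polynomial time $1/3$-competitive algorithm (Theorem 3).

We have not optimized the constants. The point of the first two results is their position relative to $1/2$.

**Correlated Selection under a Knapsack Constraint**

The algorithms that beat $1/2$ for one ad per user build on *online correlated selection*, introduced by Fahrbach *et al.* [2020]: an advertiser that lost an earlier random choice is favored in a later one. A knapsack constraint obstructs this idea. If we choose between one long ad and a thousand short ones, a single coin decides for all the short ads, and it cannot respond to a thousand different histories.

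Our main tool is a repacking lemma. Any $K$ feasible sets, with $K$ even, can be rearranged into $K+4$ *patterns* in which every ad that occurred only once competes with at most one other ad. All these two-way choices can be made separately without violating the capacity. The proof applies twice the shifting idea behind linear grouping in bin packing [Fernandez de la Vega and Lueker, 1981]. The distinction between small and large bids in our analysis follows Huang *et al.* [2020] and Chen *et al.* [2024].

**Hardness of Envy-Free Pricing**

Ads of equal length must share one price. When advertisers belong to classes of very different scales, choosing this price amounts to choosing one class. The problem then resembles online welfare maximization with coverage valuations. For that problem, Kapralov *et al.* [2013] showed that polynomial-time algorithms cannot beat $1/2$ unless NP = RP. As in their work and in Karp *et al.* [1990], our instance removes advertisers at random over time, but our bound needs no complexity assumption.

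To get below $1/2$, we first offer small bids, a familiar device from online knapsack problems [Marchetti-Spaccamela and Vercellis, 1995]. Accepting them leaves unequal remaining budgets, which a common price cannot collect efficiently.

### 1.2 Organization

Section 2 defines the problem. Section 3 presents and analyzes the algorithm for free pricing. Section 4 treats envy-free pricing, and Section 5 concludes.

## 2 Video-Ad Allocation Problem

Let $N$ be the set of advertisers and $M$ the set of users. Advertiser $i$ has a budget $B_i>0$ and an ad of original length $t_i$. When user $j$ arrives, we learn the capacity $T_j$, the bids $b_{ij}\in[0,B_i]$, and the user-dependent lengths $t_{ij}$. Lengths and capacities are positive integers. A set $S\subseteq N$ *fits* user $j$ if $\sum_{i\in S}t_{ij}\le T_j$.

Before the next user arrives, the algorithm chooses a fitting set $S_j$ and prices $p_{ij}\in[0,b_{ij}]$, with $p_{ij}=0$ for $i\notin S_j$. It must keep $\sum_jp_{ij}\le B_i$ for every $i$. Its revenue is $\mathrm{ALG}=\sum_{i,j}p_{ij}$. We consider two pricing rules.

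- **Free pricing** has no further condition. Equivalently, an allocated advertiser pays the smaller of its bid and its remaining budget. For $t_{ij}=T_j=1$, this is AdWords with general bids.
- **Envy-free pricing** also requires $p_{ij}\ge p_{i'j}$ whenever $i,i'\in S_j$ and $t_i\ge t_{i'}$. This is the setting of Section 3.1 of Sumita *et al.* [2017].

Let OPT be the best offline revenue under the same rule. An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{ALG}]\ge c\cdot\mathrm{OPT}$ for every instance fixed in advance. We write $(x)_+=\max\{x,0\}$.

## 3 Free Pricing

### 3.1 Repacking into Pairs

Fix a user with capacity $T$, and write $t(i)$ for the length of ad $i$ for this user. Let $S_1,\dots,S_K$ be fitting sets, where $K$ is even. An ad is *single* if it belongs to exactly one of the sets, and *repeated* if it belongs to at least two. If the number of single ads is odd, we add a dummy single ad of length zero.

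**Lemma 1.** *In polynomial time, we can partition the single ads into pairs and construct $K+4$ patterns, each consisting of repeated ads and pairs, such that:*

1. *each repeated ad lies in as many patterns as sets $S_1,\dots,S_K$;*
2. *each pair lies in exactly two patterns;*
3. *the repeated ads of a pattern, together with an arbitrary member of each of its pairs, fit the user.*

*Proof.* For $a\le K$, put the repeated ads of $S_a$ into pattern $a$. Each single ad of $S_a$ leaves a vacant *place* of its own length in this pattern.

Sort the single ads as $c_1,\dots,c_{2h}$ by nonincreasing length. Form the pairs $e_l=\{c_{2l-1},c_{2l}\}$, and define the size of $e_l$ as $t(c_{2l-1})$. Put $e_1$, if it exists, into patterns $K+1$ and $K+2$.

For $l\ge2$, give $e_l$ the places of $c_{2l-2}$ and $c_{2l-1}$. Each of them is at least as long as the size of $e_l$, and no place is given away twice. If the two places lie in different patterns, put $e_l$ into both. If both lie in pattern $a$, set $e_l$ aside in a collection $E_a$.

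Let $L_a$ be the total size of the pairs in $E_a$. Pattern $a$ still has room at least $2L_a$. Renumber the first $K$ patterns so that $L_1\ge\dots\ge L_K$. Put all pairs of $E_1\cup E_2$ into both patterns $K+3$ and $K+4$. They fit because $L_1+L_2\le2L_1\le T$.

Finally, for $l=2,\dots,K/2$, put all pairs of $E_{2l-1}\cup E_{2l}$ into both patterns $2l-2$ and $2l-1$. They fit because
$$L_{2l-1}+L_{2l}\le2L_{2l-1}\le2L_{2l-2},$$
and each pattern receives at most one such union. □

### 3.2 Algorithm

We use the constants
$$K=1000,\qquad\theta=\frac9{10},\qquad g=\frac1{2160},\qquad\ell=\frac1{20000},\qquad\alpha=1-10^{-6},$$
and the discount function
$$D(P)=\frac{1-\ell-g}{2}\,P+1.333\,gP^2-0.75\,gP^3 .$$
This function is nonnegative and increasing on $[0,1]$. Let $r_{ij}=b_{ij}/B_i$ and $u_{ij}=r_{ij}/K$. A bid is *large* if $r_{ij}>\theta$.

For each user, the algorithm first computes $K$ fitting sets deterministically, and then rounds them to one set. The rounding has two modes, and one mode is used for the whole input.

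> **Algorithm 1: Online algorithm for free pricing**
>
> Set $P_i\leftarrow1$ for all $i\in N$. Choose the *direct mode* with probability $0.99$, and the *paired mode* otherwise. For each user $j$:
>
> 1. For $s=1,\dots,K$: find a fitting set $S_{j,s}$ that maximizes $\sum_{i\in S}b_{ij}D(P_i)$ within a factor $\alpha$, and set $P_i\leftarrow(1-u_{ij})P_i$ for all $i\in S_{j,s}$.
> 2. In the direct mode, let $S_j=S_{j,s}$ for a uniformly random $s$.
> 3. In the paired mode, apply Lemma 1 and choose one of the $K+4$ patterns uniformly at random. Let $S_j$ consist of its repeated ads and the winner of each of its pairs, omitting the dummy.
> 4. Charge each $i\in S_j$ the smaller of $b_{ij}$ and its remaining budget.

To determine the winner of a pair, we first choose one member uniformly at random as its *owner*.

- If the owner is the dummy or its bid is not large, a fresh fair coin decides.
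- If the owner's bid is large and the owner has no stored result, a fresh fair coin decides, and the owner stores whether it won.
- If the owner's bid is large and the owner has a stored result, it wins exactly when that result is a loss. The stored result is then erased.

Step 1 uses the approximation scheme for the knapsack problem of Ibarra and Kim [1975], so the algorithm runs in polynomial time.

**Theorem 1.** *For free pricing with arbitrary bids and user-dependent lengths, Algorithm 1 is $0.50001$-competitive.*

We prove the theorem by bounding the expected payment of each advertiser in terms of its final value $P_i$, and then applying a primal-dual argument. Each mode serves a purpose. The direct mode gains on bids that are not large and on repeated ads. The paired mode gains on the remaining case, single ads with large bids, but loses a little on all ads because of the four extra patterns.

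We begin with an elementary estimate.

**Lemma 2.** *Consider a finite sequence of independent events with probabilities $q_s$ and weights $\rho_s\ge0$. Suppose that $q_s\le u_s\le1/K$ and $q_s\rho_s\ge au_s$ for all $s$, where $a\ge0$. Let $Z$ be the product of the weights of the first two events that occur, and let $Z=0$ if fewer than two occur. Then, with $A=1-\prod_s(1-u_s)$,*
$$\mathbb E[Z]\ge\frac{a^2}{2}A\left(A-\frac1K\right).$$

*Proof.* Let $m_s=u_s\prod_{l<s}(1-u_l)$. Then $\sum_sm_s=A$ and $m_s\le u_s\le1/K$. Hence
$$\mathbb E[Z]=\sum_{s<t}q_s\rho_s\,q_t\rho_t\prod_{l<t,\ l\ne s}(1-q_l)\ge a^2\sum_{s<t}m_sm_t=\frac{a^2}2\Big(A^2-\sum_sm_s^2\Big),$$
and $\sum_sm_s^2\le A/K$. □

For the next three lemmas, fix an advertiser $i$ and omit its index. Let $k_j$ be the number of sets $S_{j,1},\dots,S_{j,K}$ that contain $i$. These numbers are deterministic. Divide the users with $k_j\ge1$ into
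$$J_1=\{j:r_j\le\theta\},\qquad J_2=\{j:r_j>\theta,\ k_j\ge2\},\qquad J_3=\{j:r_j>\theta,\ k_j=1\}.$$
For $c=1,2,3$, define $P^{(c)}=\prod_{j\in J_c}(1-u_j)^{k_j}$ and $A_c=1-P^{(c)}$. The final value of $P_i$ is $P=P^{(1)}P^{(2)}P^{(3)}$. With $A=1-P$, we have $A_c\le A\le A_1+A_2+A_3$.

Let $\xi_j$ indicate that $i\in S_j$. The unspent fraction of the budget is
$$W=\Big(1-\sum_jr_j\xi_j\Big)_+.$$
We repeatedly use the inequality $(1-x-y)_+\le(1-x)_+(1-y)_+$ for $x,y\ge0$.

**Lemma 3.** *In the direct mode, $\mathbb E[W]\le P(1-G_1)(1-G_2)$ for some $G_1,G_2\in[0,1]$ with*
$$G_1\ge\frac1{162}A_1\Big(A_1-\frac1K\Big),\qquad G_2=0.000899\,A_2^2 .$$

*Proof.* The variables $\xi_j$ are independent with means $k_j/K$. Thus
$$\mathbb E[W]\le\mathbb E\Big[\Big(1-\sum_{j\in J_1}r_j\xi_j\Big)_+\Big]\cdot\prod_{j\in J_2}(1-k_ju_j)\cdot P^{(3)}.\tag{1}$$

Consider the first factor. We make two replacements, neither of which decreases the expectation of a convex function of the sum.

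- Replace $\xi_j$ by a sum of $k_j$ independent Bernoulli variables of mean $1/K$. This is valid because a convex function $f$ satisfies $f(k)\ge f(0)+k(f(1)-f(0))$ for all integers $k\ge0$.
- Replace each resulting contribution $r_j$ by $\theta$ with probability $r_j/\theta$, and by $0$ otherwise. This is valid by Jensen's inequality.

The sum becomes $\theta Y$, where $Y$ counts the successes in independent trials, with $k_j$ trials of probability $u_j/\theta$ for each $j\in J_1$. Since $\theta\ge1/2$,
$$(1-\theta Y)_+=(1-\theta)^Y\,\mathbf 1[Y\le1],\qquad\text{and}\qquad\mathbb E[(1-\theta)^Y]=P^{(1)} .$$

Reweight the probability space by $(1-\theta)^Y/P^{(1)}$. The trials remain independent, and their success probabilities become $u_j/(9(1-u_j))\in[u_j/9,u_j]$. Let $G_1$ be the new probability that $Y\ge2$. The first factor of (1) is at most $P^{(1)}(1-G_1)$. Lemma 2, with unit weights and $a=1/9$, gives the bound on $G_1$.

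Consider the second factor. For $k\ge2$ and $0\le ku<1$,
$$\ln(1-ku)-k\ln(1-u)=-\sum_{h\ge2}\frac{(k^h-k)u^h}{h}\le-\frac{ku^2}{2}.$$
Hence $1-ku\le(1-u)^ke^{-ku^2/2}$, and this also holds when $ku=1$. Since $u_j>\theta/K$ on $J_2$, the second factor is at most $P^{(2)}e^{-\theta U/(2K)}$, where $U=\sum_{j\in J_2}k_ju_j$.

Multiplying $x\in[0,1]$ by $1-u$, where $u\le1/K$, increases $(1-x)^2$ by
$$u\big(2x-(2-u)x^2\big)\le\frac u{2-u}\le\frac u{1.999}.$$
Summing over the factors of $P^{(2)}$ gives $U\ge1.999A_2^2$. Finally, $e^{-y}\le1-y+y^2/2$ for $y\ge0$ yields
$$e^{-\theta U/(2K)}\le e^{-0.00089955A_2^2}\le1-0.000899A_2^2 .\qquad\square$$

**Lemma 4.** *Let $\lambda=K/(K+4)$. In the paired mode, $\mathbb E[W]\le P(1-G_3)+(1-\lambda)A$ for some $G_3\in[0,1]$ with*
$$G_3\ge\frac{\lambda^2}{8}A_3\Big(A_3-\frac1K\Big).$$

*Proof.* We use $W\le\prod_j(1-r_j\xi_j)$. Condition on all choices of patterns and owners. Call two pairs *linked* if the result stored at the first is used at the second. The conditioning determines the links. Each pair is in at most one link, because it has only one owner. Distinct links and unlinked pairs are decided by independent fair coins.

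Let $V_j$ be the conditional mean of $1-r_j\xi_j$. It equals $1-r_j$ if $i$ is a repeated ad of the chosen pattern, $1-r_j/2$ if $i$ is in one of its pairs, and $1$ otherwise.

Under the conditioning, the only dependence among the $\xi_j$ comes from links in which both pairs contain $i$. In such a link, $i$ is either the owner in both pairs or the owner's opponent in both. Either way, $i$ wins exactly once. If the link joins users $j$ and $j'$, it therefore contributes the factor
$$1-\frac{r_j+r_{j'}}2=V_jV_{j'}(1-\rho_j\rho_{j'}),\qquad\text{where }\rho_j=\frac{r_j}{2-r_j}\in[0,1].$$

For $j\in J_3$, let $O_j$ be the event that the chosen pattern contains the pair of $i$ and that $i$ owns it. The pairs at the first two users $j,j'$ for which this event occurs are linked. Set $Z=\rho_j\rho_{j'}$, or $Z=0$ if there are no two such users. Discarding the savings from all other links, we obtain
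$$\mathbb E[W]\le\mathbb E\Big[(1-Z)\prod_jV_j\Big].$$

Patterns and owners are chosen independently for different users, and Lemma 1 gives $\mathbb E[V_j]=1-\lambda k_ju_j>0$. Let $P_\lambda=\prod_j(1-\lambda k_ju_j)$, and reweight the probability space by $\prod_jV_j/P_\lambda$. The events $O_j$ remain independent. Their probabilities change from $1/(K+4)$ to
$$q_j=\frac{1-r_j/2}{K+4-r_j}.$$
Since $r_j>9/10$, we have $q_j\le u_j$. Moreover, $q_j\rho_j=(r_j/2)/(K+4-r_j)\ge\lambda u_j/2$.

Let $G_3$ be the reweighted mean of $Z$. Then $\mathbb E[W]\le P_\lambda(1-G_3)$, and Lemma 2 with $a=\lambda/2$ gives the bound on $G_3$. It remains to observe that
$$P_\lambda\le\prod_j(1-\lambda u_j)^{k_j}\le\lambda P+(1-\lambda)=P+(1-\lambda)A.$$
The first step is Bernoulli's inequality. The second holds because the product is a convex function of $\lambda\in[0,1]$. □

We now combine the two modes. Define
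$$F(P)=(1-\ell)(1-P)+gP(1-P)^2 .$$

**Lemma 5.** *The expected payment of advertiser $i$ in Algorithm 1 is at least $B_iF(P)$.*

*Proof.* Since $G_2\le0.001$, we have $(1-G_1)(1-G_2)\le1-0.999G_1-G_2$. The constants satisfy
$$\frac{0.99\cdot0.999}{162}\ge\frac1{200},\qquad0.99\cdot0.000899\ge\frac1{1125},\qquad\frac{0.01\lambda^2}{8}\ge\frac1{810}.$$
Lemmas 3 and 4, together with $G_c\ge0$ and $PA_c\le A$, give
$$\mathbb E[W]\le P-P\left(\frac{A_1^2}{200}+\frac{A_2^2}{1125}+\frac{A_3^2}{810}\right)+\left(\frac1{200K}+\frac1{810K}+\frac{0.04}{K+4}\right)A .$$
By the Cauchy–Schwarz inequality, the first parenthesis is at least $(A_1+A_2+A_3)^2/2135\ge gA^2$. The second is less than $4.7\cdot10^{-5}<\ell$. Hence $1-\mathbb E[W]\ge F(P)$. □

**Lemma 6.** *Let $P\in[0,1]$, $u\in[0,1/K]$, and $P'=(1-u)P$. Then*
$$F(P')-F(P)\ge uD(P)+D(P)-D(P').$$

*Proof.* Let $\Delta_h=P^h-(P')^h$. We can write
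$$F(P)=(1-\ell-g)(1-P)+2g(1-P^2)-g(1-P^3),$$
so the left-hand side equals $(1-\ell-g)\Delta_1+2g\Delta_2-g\Delta_3$.

We have $uP=\Delta_1$, $uP^2\le\Delta_2/1.999$, and $uP^3\ge\Delta_3/3$. Thus the right-hand side is at most
$$(1-\ell-g)\Delta_1+1.333\Big(1+\frac1{1.999}\Big)g\Delta_2-g\Delta_3 .$$
The lemma follows from $1.333(1+1/1.999)<2$. □

*Proof of Theorem 1.* Let $P_{i,j,s}$ be the value of $P_i$ when $S_{j,s}$ is chosen, and let $P_i$ now denote the final value. Define
$$z_j=\frac1K\sum_{s=1}^K\sum_{i\in S_{j,s}}b_{ij}D(P_{i,j,s}).$$
Apply Lemma 6 to every update in Step 1, multiply by $B_i$, and sum. Since $F(1)=0$, Lemma 5 yields
$$\mathbb E[\mathrm{ALG}]\ge\sum_iB_iF(P_i)\ge\sum_jz_j+\sum_iB_i\big(D(1)-D(P_i)\big).\tag{2}$$

Let $p^*_{ij}$ be the prices in an optimal solution. Its set for user $j$ is a candidate in each of the $K$ iterations, and $D(P_{i,j,s})\ge D(P_i)\ge0$. Hence $z_j\ge\alpha\sum_ip^*_{ij}D(P_i)$. We also have $B_i\ge\sum_jp^*_{ij}$. Substituting both bounds into (2) gives $\mathbb E[\mathrm{ALG}]\ge\alpha D(1)\,\mathrm{OPT}$. Finally,
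$$D(1)=\frac12-\frac\ell2+0.083g>0.500013,$$
and so $\alpha D(1)>0.50001$. □

## 4 Envy-Free Pricing

### 4.1 An Upper Bound Below 1/2

**Theorem 2.** *For envy-free pricing, no randomized online algorithm is $c$-competitive for any $c>32/65$. This holds even if all lengths are $1$, all capacities are $|N|$, and $b_{ij}\in\{0,B_i/8,B_i\}$.*

On such instances, free pricing is trivial, since showing every ad is optimal. Envy-free pricing requires exactly that all ads shown to a user have the same price.

We construct a random instance. Let $\varepsilon\le1/2$ be the reciprocal of an integer, and set $L=1/\varepsilon^2$, so that $(1-\varepsilon)^L\le\varepsilon$. The set of *labels* is $\Omega=\{1,\dots,1/\varepsilon\}^{L\times L}$. Let $n_0$ be a sufficiently large multiple of $8|\Omega|$.

**Advertisers.** There are $L$ classes. Let $n_c=n_0(L+1)^c$ for $c=1,\dots,L$. Class $c$ has $9n_c/8$ advertisers, each with budget $1/n_c$. Among them, $n_c/4$ are *early* advertisers.

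**Opening users.** One user arrives for each class. The early advertisers of that class bid one eighth of their budgets, and all other bids are zero.

After all opening users, a uniformly random half of the early advertisers in each class *leave*, meaning that they never bid again. The remaining $n_c$ advertisers of class $c$ have total original budget $1$. Divide them uniformly at random into $|\Omega|$ *groups* of equal size, one for each label.

**Rounds.** There are $L$ rounds, and round $h$ has users $(h,1),\dots,(h,L)$. An advertiser with label $\omega$ bids its full original budget for user $(h,v)$ if it has not left and $\omega_{h,v}=1$. Otherwise it bids zero.

At the end of round $h$, draw an independent uniform shift $\sigma_h\in\{1,\dots,L\}$. The advertisers of class $c$ whose labels satisfy $\omega_{h,c+\sigma_h}=1$ then leave. The second index is taken modulo $L$.

**Lemma 7.** *Every realization satisfies $\mathrm{OPT}\ge(65/64-\varepsilon)L$.*

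*Proof.* At each opening user, charge their bids to the early advertisers that leave before the first round. This earns $1/64$ per class.

Allocate user $(h,c+\sigma_h)$ to its positive bidders from class $c$, at price $1/n_c$. These advertisers leave at the end of the round, so nobody is charged twice. The rounds earn $1-(1-\varepsilon)^L\ge1-\varepsilon$ per class. □

Fix a deterministic online algorithm. At the opening user of class $c$, suppose that it charges $2\beta_cn_c$ advertisers the price $\zeta_c/n_c$. The numbers $\beta_c,\zeta_c\in[0,1/8]$ are deterministic, and the revenue from this user is $2\beta_c\zeta_c$. Define
$$\varphi_c=1-\beta_c\zeta_c,\qquad\mu_c=1-\min\{\beta_c,\zeta_c\}\le\varphi_c .$$
Up to sampling error, $\varphi_c$ is the fraction of a group's budget that remains, and $\mu_c$ is the fraction that a single price can collect.

**Lemma 8.** *If $n_0$ is sufficiently large in terms of $\varepsilon$, the expected revenue of the algorithm in the rounds is at most*
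$$\sum_{c=1}^L\left(\frac14+\frac{\varphi_c^2+\mu_c^2}{8}\right)+O(\varepsilon L),$$
*where the implied constant is absolute.*

*Proof.* We first set aside three contributions, each of size $O(\varepsilon L)$.

*Sampling error.* The number of charged advertisers of class $c$ that stay for the first round is hypergeometric with mean $\beta_cn_c$. Each group is a uniform sample of the advertisers that stay. The number of groups does not depend on $n_0$. By Chebyshev's inequality and a union bound, the following event therefore has probability at least $1-\varepsilon$ for large $n_0$: in every group of every class $c$, the fraction of charged advertisers is within $\varepsilon$ of $\beta_c$. The total budget is $9L/8$, so the failure of this event contributes $O(\varepsilon L)$.

*Other classes.* Consider a user in the rounds who yields positive revenue at price $p$. Its *main class* is the largest $c$ with $1/n_c\ge p$. Classes $c'>c$ cannot pay this price. A class $c'<c$ has at most $\varepsilon n_{c'}$ positive bidders, so it pays at most $\varepsilon(L+1)^{c'-c}$. The revenue from outside the main class is thus at most $\varepsilon/L$ per user, and at most $\varepsilon L$ in total.

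*Lucky users.* Call user $(h,v)$ *lucky* if its main class $c$ satisfies $v=c+\sigma_h$ modulo $L$. The decisions in round $h$ are independent of $\sigma_h$, so each user is lucky with probability at most $1/L$. The main class pays at most $\varepsilon$ per user. Hence lucky users contribute at most $\varepsilon L$ in expectation.

Now fix any realization in which the sampling event holds. The *picks* of class $c$ are the users that have main class $c$ and are not lucky. It remains to bound the payments of each class at its picks.

A pick of class $c$ *hits* a group of that class if the group bids positively for it. We bound what a group pays at the picks, as a fraction of its original budget $1/|\Omega|$.

- With no hit, it pays nothing.
- With exactly one hit, it pays at most $\mu_c+\varepsilon$. Indeed, either the price is at most $(1-\zeta_c)/n_c$, or the advertisers charged at the opening cannot afford it.
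- With two or more hits, it pays at most its remaining budget, which is at most $\varphi_c+\varepsilon$.

Up to an error of $\varepsilon$ per class, we may therefore credit $\mu_c$ to the first hit of each group and $\varphi_c-\mu_c$ to the second.

Consider a pick of class $c$ in round $h$ that is preceded by $a$ picks of the same class. We count groups by taking a uniformly random label. The coordinates of the picks are distinct. Since no pick is lucky, they also differ from the coordinates that determine departures from class $c$. Consequently, the pick hits a fraction $\varepsilon w_h$ of the groups, where $w_h=(1-\varepsilon)^{h-1}$. Among these groups, the number of earlier hits is binomial with parameters $a$ and $\varepsilon$. The credit of the pick is thus $\varepsilon w_h\gamma_{c,a}$, where
$$\gamma_{c,a}=\mu_c(1-\varepsilon)^a+(\varphi_c-\mu_c)\,a\varepsilon(1-\varepsilon)^{a-1}.$$

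We use $w_h\gamma_{c,a}\le(w_h^2+\gamma_{c,a}^2)/2$. Each round contains at most $L$ picks over all classes, and each pair $(c,a)$ occurs at most once. Hence the total credit is at most
$$\frac L2\sum_{h\ge1}\varepsilon w_h^2+\frac12\sum_{c=1}^L\sum_{a\ge0}\varepsilon\gamma_{c,a}^2 .\tag{3}$$
The first term equals $L/(4-2\varepsilon)=L/4+O(\varepsilon L)$. For the second term, summing the series gives
$$\begin{aligned}\sum_{a\ge0}\varepsilon\gamma_{c,a}^2&=\frac{\mu_c^2}{2-\varepsilon}+\frac{2(1-\varepsilon)\mu_c(\varphi_c-\mu_c)}{(2-\varepsilon)^2}+\frac{\big(1+(1-\varepsilon)^2\big)(\varphi_c-\mu_c)^2}{(2-\varepsilon)^3}\\&=\frac{\varphi_c^2+\mu_c^2}{4}+O(\varepsilon).\end{aligned}$$
Substituting into (3) proves the lemma. □

*Proof of Theorem 2.* For a class $c$, let $y=\beta_c\zeta_c\in[0,1/64]$. Since $\beta_c,\zeta_c\le1/8$, we have $\min\{\beta_c,\zeta_c\}\ge8y$. The opening revenue from the class, plus its term in Lemma 8, is therefore at most
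$$2y+\frac14+\frac{(1-y)^2+(1-8y)^2}{8}=\frac12-\frac y4+\frac{65y^2}{8}\le\frac12,$$
where the last step uses $y\le1/64<2/65$.

Thus every deterministic algorithm has expected revenue at most $(1/2+O(\varepsilon))L$ on the random instance. By averaging, every randomized algorithm satisfies the same bound on some fixed realization. Lemma 7 and $\varepsilon\to0$ give the upper bound $(1/2)/(65/64)=32/65$. □

### 4.2 Algorithm

A constant ratio is still possible, because lowering all prices by a common factor preserves envy-freeness. Let $x_i$ be the fraction of its budget that advertiser $i$ has spent, and define
$$y(x)=\min\Big\{\frac x2,\frac13\Big\},\qquad d(x)=\frac13-y(x).$$

> **Algorithm 2: Online algorithm for envy-free pricing**
>
> For each user $j$, choose a fitting set and envy-free prices, within the bids and the remaining budgets, that maximize
> $$\sum_{i\in N}\Big(p_{ij}-\min\big\{p_{ij}/2,\ B_i\,d(x_i)\big\}\Big).\tag{4}$$

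**Theorem 3.** *For envy-free pricing with arbitrary bids and user-dependent lengths, Algorithm 2 is a deterministic $1/3$-competitive algorithm, and it can be implemented in pseudo-polynomial time.*

The analysis compares (4) with a randomly scaled copy of the optimal prices. Similar random scaling is used in the analysis of first-price auctions [Syrgkanis and Tardos, 2013].

**Lemma 9.** *Let $x\in[0,1]$ and $r\in(0,1]$, and let $\tau$ be uniform on $[1/3,1]$. Then*
$$\mathbb E\Big[\big(\tau r-\min\{\tau r/2,\ d(x)\}\big)\,\mathbf 1[\tau r\le1-x]\Big]\ge r\,d(x).$$

*Proof.* The left-hand side is nonnegative, so we may assume $x<2/3$. Then $d(x)=(3(1-x)-1)/6$. If $r\le1-x$, the expectation is at least $r\,\mathbb E[\tau]/2=r/3\ge r\,d(x)$.

Otherwise, let $a=(1-x)/r$, so that $1/3<1-x\le a<1$. We have $d(x)/r=a/2-1/(6r)\le(3a-1)/6$. The expectation is therefore at least
$$\frac{3r}2\int_{1/3}^a\Big(\tau-\frac{3a-1}6\Big)\,\mathrm d\tau=r\cdot\frac{3a-1}6\ge r\,d(x).\qquad\square$$

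*Proof of Theorem 3.* Let $z_j$ be the maximum of (4) for user $j$, and let $\bar x_i$ be the final value of $x_i$. The amount subtracted from $p_{ij}$ in (4) is exactly the increase of $B_iy(x_i)$. Hence
$$\mathrm{ALG}=\sum_jz_j+\sum_iB_iy(\bar x_i).$$

Let $p^*_{ij}$ be optimal envy-free prices. For user $j$, multiply these prices by $\tau$, and remove the advertisers that cannot afford the result from their current budgets. The outcome is a candidate in (4) for every $\tau$. Since $d$ is nonincreasing, Lemma 9 gives $z_j\ge\sum_ip^*_{ij}d(\bar x_i)$. With $B_i\ge\sum_jp^*_{ij}$, we obtain
$$\mathrm{ALG}\ge\sum_{i,j}p^*_{ij}\big(d(\bar x_i)+y(\bar x_i)\big)=\frac{\mathrm{OPT}}3 .$$

For the running time, we adapt the dynamic program of Sumita *et al.* [2017]. Let $\kappa_i=\min\{b_{ij},B_i(1-x_i)\}$. Each term of (4) is increasing in its price. For a fixed set $S$, it is thus optimal to charge $i\in S$ the price $\min\{\kappa_{i'}:i'\in S,\ t_{i'}\ge t_i\}$. Only the $|N|$ prices $\kappa_i$ need to be considered.

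Scan the advertisers by nondecreasing original length, keeping the current price and the used capacity as the state. Each advertiser $i$ is either skipped or included at the current price, provided that this price is at most $\kappa_i$ and the ad fits. The price never falls, and it may rise only between distinct original lengths. This maximizes (4) in time polynomial in the input size and $T_j$. □

## 5 Conclusion

Free and envy-free pricing have the same optimal competitive ratio for small bids, but not for arbitrary bids. Against an oblivious adversary, the optimal ratio is at least $0.50001$ under free pricing, and it lies between $1/3$ and $32/65$ under envy-free pricing. Thus video lengths alone do not prevent randomization from beating $1/2$, whereas envy-freeness with hard budgets makes even $1/2$ unattainable.

Both exact ratios remain open. It would be particularly interesting to know whether the optimal ratio under free pricing is strictly smaller than that of AdWords with general bids.

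## References

[Aggarwal and Hartline, 2006] Gagan Aggarwal and Jason D. Hartline. Knapsack auctions. In *SODA*, 2006.

[Buchbinder *et al.*, 2007] Niv Buchbinder, Kamal Jain, and Joseph Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*, pages 253–264, 2007.

[Chen *et al.*, 2024] Ziyun Chen, Zhiyi Huang, and Enze Sun. Stochastic online correlated selection. In *FOCS*, pages 2275–2294, 2024.

[Fahrbach *et al.*, 2020] Matthew Fahrbach, Zhiyi Huang, Runzhou Tao, and Morteza Zadimoghaddam. Edge-weighted online bipartite matching. In *FOCS*, 2020.

[Fernandez de la Vega and Lueker, 1981] W. Fernandez de la Vega and George S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[Fisher *et al.*, 1978] Marshall L. Fisher, George L. Nemhauser, and Laurence A. Wolsey. An analysis of approximations for maximizing submodular set functions—II. *Mathematical Programming Study*, 8:73–87, 1978.

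[Goel *et al.*, 2010] Ashish Goel, Mohammad Mahdian, Hamid Nazerzadeh, and Amin Saberi. Advertisement allocation for generalized second-pricing schemes. *Operations Research Letters*, 38(6):571–576, 2010.

[Huang *et al.*, 2020] Zhiyi Huang, Qiankun Zhang, and Yuhao Zhang. AdWords in a panorama. In *FOCS*, 2020.

[Huang *et al.*, 2026] Zhiyi Huang, Kalen Patton, Peilin Yang, and Jiahao Zhao. Online correlated exponential clocks. arXiv:2611.11133, 2026.

[Ibarra and Kim, 1975] Oscar H. Ibarra and Chul E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

[Kapralov *et al.*, 2013] Michael Kapralov, Ian Post, and Jan Vondrák. Online submodular welfare maximization: Greedy is optimal. In *SODA*, 2013.

[Karp *et al.*, 1990] Richard M. Karp, Umesh V. Vazirani, and Vijay V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, pages 352–358, 1990.

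[Marchetti-Spaccamela and Vercellis, 1995] Alberto Marchetti-Spaccamela and Carlo Vercellis. Stochastic on-line knapsack problems. *Mathematical Programming*, 68:73–104, 1995.

[Mehta *et al.*, 2007] Aranyak Mehta, Amin Saberi, Umesh Vazirani, and Vijay Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 54(5), 2007.

[Panigrahi and Zhang, 2026] Debmalya Panigrahi and Ian Zhang. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136, 2026.

[Sumita *et al.*, 2017] Hanna Sumita, Yasushi Kawase, Sumio Fujita, and Takuro Fukunaga. Online optimization of video-ad allocation. In *IJCAI*, 2017.

[Syrgkanis and Tardos, 2013] Vasilis Syrgkanis and Éva Tardos. Composable and efficient mechanisms. In *STOC*, 2013.

[Yang *et al.*, 2024] Jianyi Yang, Pengfei Li, Adam Wierman, and Shaolei Ren. Online budgeted matching with general bids. arXiv:2411.04204, 2024.
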